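# The Value of the State in Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** For dependent observations, the optimal sequential test between two simple hypotheses compares the likelihood ratio with thresholds that depend on the state of the process. This paper determines how much can be lost by ignoring the state. Let the error probabilities be allowed to grow from $\gamma$ to $b\gamma$, where $b>1$. As $\gamma\to0$, the worst-case ratio of expected run-lengths tends to $b/(b-1)$ for thresholds that depend only on time. For stopping rules that use the whole likelihood ratio path, it tends to the root $a$ of $a\log(a/(a-1))=b$. Both limits are upper bounds for every $\gamma$. For thresholds that move monotonically inwards, the ratio is asymptotic to $\log\log(1/\gamma)/(b-1)$, and for truncated constant thresholds it is of order $1/\gamma$. The upper bounds require no assumptions on the process, and the lower bounds hold for finite ergodic observable Markov chains. The starting point is a version of Bahadur's sufficiency theorem that does not require transitivity.

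## 1. Introduction

Two arguments are commonly given for basing a sequential test on the likelihood ratio alone. The first is exact. Wald and Wolfowitz (1948) proved that two constant thresholds are optimal for i.i.d. observations. Bahadur (1954) showed that any sequential procedure can be replaced by one based on a sufficient statistic, provided that the statistic is *transitive*: its present value must predict its next value as well as the entire past does. Irle (1981) showed that transitivity is precisely the condition under which such a reduction is lossless in all optimal stopping problems. For dependent data, the likelihood ratio is sufficient but usually not transitive. It records the evidence collected so far, but not how quickly more will arrive.

The second argument is asymptotic. If the log-likelihood ratio obeys a sufficiently strong law of large numbers, constant thresholds are first-order optimal as the error probabilities vanish (Lai, 1981). This theory has been extended to hidden Markov models (Fuh, 2003) and to composite hypotheses (Tartakovsky, 2024; Sethi et al., 2026). It concerns a fixed model and gives no bound that is uniform over models at a given error level.

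Fauß and Zoubir (2015) showed that the exactly optimal test for Markovian data can be obtained from a linear program; see Fauß, Zoubir and Poor (2020) for a minimax extension. Its thresholds are functions of a state $\theta_n$. In their autoregressive example, it needs 7.45 observations on average, against 7.73 for constant thresholds with the same error probabilities. The comparison raises the question of how large the gain from the state can be, and how much of it can be recovered by thresholds that depend only on time.

The closest earlier results come from online algorithms. The constants $2$ and $e/(e-1)$ are classical in the ski rental problem (Karlin et al., 1994), and Ma and Tzamos (2023) extended them to a purchase price that is a supermartingale. The cost of stopping a test is such a price. Their theorem therefore yields a rule, based on the likelihood ratio path, whose Lagrangian cost is within a factor $e/(e-1)$ of the optimum.

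This paper goes further in three respects. It gives the full trade-off between errors and run-length. It constructs a single procedure that controls the entire run-length distribution under all hypotheses at once. Finally, it determines the sharp loss for rules that use only the current likelihood ratio and for monotone thresholds, even when these are designed with full knowledge of the model.

The problem is formulated in Section 2. In Section 3, an arbitrary test is converted into tests that ignore the state. The main theorem is stated and discussed in Section 4, and the examples that prove its sharpness are given in Section 5.

Regarding notation: inequalities between vectors hold componentwise, and a scalar error level $\gamma$ also stands for the pair $(\gamma,\gamma)$. The expression $E[W;A]$ means $E[W\mathbf 1_A]$. Expectation over external randomization alone is written $\mathbb E$.

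## 2. Sequential Tests Based on the Likelihood Ratio

### 2.1. Assumptions

A *model* is a pair of laws $P_0,P_1$, corresponding to hypotheses $\mathcal H_0,\mathcal H_1$, for a sequence $(X_n)_{n\ge1}$ with natural filtration $(\mathcal F_n)$. Let $f_i^n$ be the density of $P_i$ with respect to $P_0+P_1$ on $\mathcal F_n$, and let
$$z_n=f_1^n/f_0^n\in[0,\infty].$$
The upper bounds below hold for all models.

The lower bounds also hold in a much smaller class, patterned on Section 5.2 of Fauß and Zoubir (2015). A model is called *regular* if $X_n=(Y_n,\Theta_n)$ and the following conditions hold.

1. $(\Theta_n)$ is a finite Markov chain with a fixed initial state. It is irreducible and aperiodic, and has the same possible transitions under both hypotheses.
2. Given the chain, the $Y_n$ are independent Gaussian variables of unit variance. Their mean is $0$ under $\mathcal H_0$ and $\mu(\Theta_n)$ under $\mathcal H_1$.
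3. Every $z_n$ has a continuous distribution.

### 2.2. Problem Formulation

A test consists of a stopping time $\tau\ge1$ and a decision $\phi\in\{0,1\}$, defined on $\{\tau<\infty\}$. It may use a randomizer that is independent of the data and has the same law under both hypotheses. Its error probabilities are $\alpha_i=P_i[\phi=1-i]$, and $\alpha=(\alpha_0,\alpha_1)$. The minimal run-length is
$$N(\gamma)=\inf\{E_0[\tau]:\alpha\le\gamma\}.$$
This is the quantity that Fauß and Zoubir compute in their examples.

Five classes of tests are defined by restricting the stopping rule. The sets $C_n$ below may depend on the model and on the randomizer, but not on the data.

| Class | The test continues at time $n$ if and only if |
|---|---|
| path | $(z_1,\dots,z_n)\in C_n$, for Borel sets $C_n$ |
| cur | $z_n\in C_n$, for Borel sets $C_n$ |
| thr | $z_n\in C_n$, for intervals $C_n$ |
| mon | $z_n\in C_n$, for intervals $C_1\supseteq C_2\supseteq\cdots$ |
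| con | $z_n\in C$ and $n<D$, for an interval $C$ and a deadline $D\le\infty$ |

Each class contains the next. The class thr consists of generalized sequential probability ratio tests (Kiefer and Weiss, 1957) and their mixtures. The class mon contains converging boundaries such as those of Anderson (1960), and con contains Wald's test.

Let $N_{\mathcal C}(\gamma)$ be the minimal run-length within a class $\mathcal C$. The object of this paper is
$$R_{\mathcal C}(b,\gamma)=\sup\frac{N_{\mathcal C}(b\gamma)}{N(\gamma)},\qquad b>1, \tag{2.1}$$
where the supremum is over all models with $N(\gamma)<\infty$. The slack $b$ is necessary: by Theorem 4.1, no bound uniform in $\gamma$ holds for $b=1$.

Let $a(b)$ be the unique solution $a>1$ of
$$a\log\frac{a}{a-1}=b. \tag{2.2}$$
The left-hand side is the mean of $1/v$ over $[1-1/a,1]$, so it decreases strictly from $\infty$ to $1$. For example, $a(2)\approx1.255$ and $a(5)\approx1.007$. The fixed point of $a(\cdot)$ is $e/(e-1)$.

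## 3. Properties of Tests That Ignore the State

The basic construction is to stop as soon as a given reference procedure has probably stopped. Rules of this form go back to Shiryaev (1963), and the tracking of an unobserved stopping time was studied by Niesen and Tchamkerten (2009). Here sufficiency makes the required conditional probability the same under every hypothesis.

For the first theorem, let $\mathcal P$ be any family of laws of $(X_n)$, and let decisions range over any finite set. Assume that $\mathcal G_n\subseteq\mathcal F_n$ is sufficient for each $n$. That is, every bounded $\mathcal F_n$-measurable variable has a conditional expectation given $\mathcal G_n$ that does not depend on $P\in\mathcal P$. Transitivity is not assumed.

**Theorem 3.1.** *Let $(\tau^*,\phi^*)$ be any sequential procedure and let $b>1$. In each of the cases below, there is a procedure $(\tau,\phi)$ such that*
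$$P[\tau>n]\le a\,P[\tau^*>n],\qquad P[\phi=d]\le b\,P[\phi^*=d] \tag{3.1}$$
*for all $P\in\mathcal P$, all $n$ and all decisions $d$.*

*(a) $a=b/(b-1)$, and $\tau$ is the first time $n$ at which an event $S_n\in\mathcal G_n$ occurs.*

*(b) The $\mathcal G_n$ are assumed increasing, $a=a(b)$, and $\tau$ is a randomized stopping time of $(\mathcal G_n)$.*

*In both cases, the decision at time $n$ is drawn with $\mathcal G_n$-measurable probabilities.*

*Proof.* Let
$$q_{n,d}=P[\tau^*\le n,\ \phi^*=d\mid\mathcal F_n],\qquad q_n=\sum_d q_{n,d}.$$
These variables are obtained by integrating out the randomizer, so they do not depend on $P$.

(a) Suppose that $S_1,\dots,S_{n-1}$, and hence the event $\{\tau\ge n\}$, have been defined. Choose nonnegative versions of
$$m_n=P[\tau\ge n\mid\mathcal G_n],\qquad r_{n,d}=E[q_{n,d}\mathbf 1_{\{\tau\ge n\}}\mid\mathcal G_n].$$
Put $r_n=\sum_d r_{n,d}$ and $S_n=\{b\,r_n\ge m_n\}$. On stopping at time $n$, decide $d$ with probability $r_{n,d}/r_n$. The event $\{\tau=n,\ r_n=0\}$ is null, because $m_n=0$ on $S_n\cap\{r_n=0\}$. Then
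$$P[\tau=n,\phi=d]=E\Big[\frac{m_n r_{n,d}}{r_n};S_n,\ r_n>0\Big]\le b\,E[r_{n,d};S_n]=b\,P[\tau=n,\tau^*\le n,\phi^*=d].$$
Summation over $n$ gives the second inequality in (3.1). On the complement of $S_n$,
$$P[\tau>n,\tau^*\le n]=E[r_n;S_n^c]\le\frac1b E[m_n;S_n^c]=\frac1b P[\tau>n]. \tag{3.2}$$
Hence $(1-1/b)P[\tau>n]\le P[\tau^*>n]$.

(b) Put $\pi_{n,d}=E[q_{n,d}\mid\mathcal G_n]$ and $\pi_n=\sum_d\pi_{n,d}$. Draw $V$ uniformly from $[1-1/a,1]$. Stop at the first $n$ with $\pi_n\ge V$, and decide $d$ with probability $\pi_{n,d}/\pi_n$. Then
$$P[\tau>n]\le P[V>\pi_n]\le a\,E[1-\pi_n]=a\,P[\tau^*>n].$$
For fixed $V=v$, the event $\{\tau=n\}$ belongs to $\mathcal G_n$, so that
$$P[\tau=n,\phi=d]\le v^{-1}E[\pi_{n,d};\tau=n]=v^{-1}P[\tau=n,\tau^*\le n,\phi^*=d].$$
Sum over $n$ and use $\mathbb E[1/V]=b$. ∎

Both $\sigma(z_n)$ and $\sigma(z_1,\dots,z_n)$ are sufficient for $\{P_0,P_1\}$, by the factorization theorem. The two parts therefore apply to the classes cur and path. The next theorem shows that the continuation sets in part (a) can be made intervals at the same price.

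**Theorem 3.2.** *Let $(\tau^*,\phi^*)$ be a test with error probabilities $\alpha^*$, let $b>1$, and let $\lambda\in(0,\infty)^2$. There is a non-randomized test in* thr *such that $\lambda\cdot\alpha\le b\,\lambda\cdot\alpha^*$ and*
$$P_i[\tau>n]\le\frac b{b-1}P_i[\tau^*>n]\qquad\text{for all }n\text{ and }i=0,1.$$

The proof is given in Appendix A. A standard separation argument turns weighted bounds into individual ones.

**Lemma 3.1.** *Let $\mathcal V\subseteq[0,\infty)^k$ and $y\in\mathbb R^k$. Suppose that for every $\omega\in(0,\infty)^k$ some $x\in\mathcal V$ satisfies $\omega\cdot x\le\omega\cdot y$. Then, for every $\eta>0$, some finite convex combination of elements of $\mathcal V$ is at most $y+\eta\mathbf 1$.*

*Proof.* Otherwise $y+\eta\mathbf 1$ can be separated from the convex set $\operatorname{conv}\mathcal V+[0,\infty)^k$. This gives a nonzero $\omega\ge0$ with $\omega\cdot x\ge\omega\cdot y+\eta\,\omega\cdot\mathbf 1$ on $\mathcal V$. Since $x\ge0$, the vector $\omega+\varepsilon\mathbf 1$ violates the assumption for small $\varepsilon>0$. ∎

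**Corollary 3.1.** *For every model, every $\gamma\in(0,1)^2$ and every $b>1$,*
$$N_{\rm path}(b\gamma)\le a(b)\,N(\gamma),\qquad N_{\rm thr}(b\gamma)\le\frac b{b-1}N(\gamma).$$

*Proof.* The first bound follows from Theorem 3.1(b). For the second, take a test with $\alpha^*\le\gamma$ and let $1<b'<b$. Apply Lemma 3.1, with $y=b'\gamma$, to the error vectors that Theorem 3.2 provides for $b'$. A finite mixture of these tests has errors at most $b\gamma$ and run-length at most $\frac{b'}{b'-1}E_0[\tau^*]$. Let $b'\uparrow b$. ∎

The thresholds in Theorem 3.2 may oscillate in time. The remaining two results concern the classes in which this is forbidden.

**Lemma 3.2.** *Let a test have error probabilities $\alpha^*$ and $E_0[\tau^*]=n^*<\infty$, and let $0<\eta\le1$. There is a test with fixed sample size $D=\lfloor n^*/\eta\rfloor$ and $\alpha\le\alpha^*+(\eta,0)$.*

*Proof.* Copy $\phi^*$ if $\tau^*\le D$, and decide for $\mathcal H_1$ otherwise. By Markov's inequality, $P_0[\tau^*>D]\le\eta$. ∎

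**Theorem 3.3.** *Let $b>1$, $\gamma\in(0,1)$ and $0<\varepsilon\le\min\{1,(b-1)/3\}$. Put*
$$\kappa=\frac1{b-1-2\varepsilon},\qquad K=\max\Big\{1,\ \kappa,\ \frac2\varepsilon\log\frac1{\varepsilon\gamma}\Big\}.$$
*For every model,*
$$N_{\rm mon}(b\gamma)\le\Big(1+2\kappa+\kappa\log\frac K\kappa\Big)N(\gamma).$$

The proof is given in Appendix B.

## 4. The Worst-Case Loss in Run-Length

The bounds of Section 3 are sharp in the following sense. This is the main result.

**Theorem 4.1.** *Fix $b>1$. As $\gamma\to0$:*

*(i) $R_{\rm path}(b,\gamma)\to a(b)$.*

*(ii) $R_{\rm cur}(b,\gamma)$ and $R_{\rm thr}(b,\gamma)$ both tend to $\dfrac b{b-1}$.*

*(iii) $R_{\rm mon}(b,\gamma)=(1+o(1))\dfrac{\log\log(1/\gamma)}{b-1}$.*

*(iv) $\gamma R_{\rm con}(b,\gamma)$ stays between two positive constants that depend only on $b$.*

*The limits in (i) and (ii) are upper bounds for every $\gamma$. All four statements remain true if the supremum in (2.1) is restricted to regular models.*

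*Proof.* The upper bounds in (i) and (ii) follow from Corollary 3.1. The upper bound in (iii) follows from Theorem 3.3, letting $\gamma\to0$ and then $\varepsilon\to0$. The upper bound in (iv) is Lemma 3.2 with $\eta=(b-1)\gamma$. The lower bounds are proved in Sections 5.1–5.4 and transferred to regular models in Section 5.5. ∎

### 4.1. Discussion

By (ii), time-dependent thresholds can always achieve at most twice the optimal run-length with at most twice the error probabilities. In the worst case, no other use of the current likelihood ratio does better. By (i), the past of the likelihood ratio reduces the run-length factor from $2$ to about $1.255$. By (iii), no constant factor is possible unless the thresholds are allowed to move outwards as well as inwards.

The slack $b$ can be removed whenever the optimal run-length varies slowly with the error level. No law of large numbers is needed.

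**Corollary 4.1.** *If $N(\gamma)$ is finite and $N(\gamma/2)/N(\gamma)\to1$ as $\gamma\to0$, then $N_{\rm thr}(\gamma)/N(\gamma)\to1$.*

*Proof.* Corollary 3.1 gives $N_{\rm thr}(\gamma)\le(1-2^{-k})^{-1}N(2^{-k}\gamma)$. Let $\gamma\to0$ and then $k\to\infty$. ∎

The linear program of Fauß and Zoubir is built on the Lagrangian cost $E_0[\tau]+\lambda\cdot\alpha$. Let $\rho_\lambda$ be its infimum over all tests, and $\rho^{\mathcal C}_\lambda$ its infimum over $\mathcal C$.

**Corollary 4.2.** *The supremum of $\rho^{\mathcal C}_\lambda/\rho_\lambda$ over all models and all $\lambda>0$ equals $2$ for the classes* cur *and* thr*, and $e/(e-1)$ for the class* path.

*Proof.* The upper bounds are Theorem 3.2 with $b=2$ and Theorem 3.1(b) with $b=e/(e-1)$. Conversely, let $c$ exceed the supremum. Take a test with errors at most $\gamma$ and finite run-length $n^*$. Apply Lemma 3.1 to the finite vectors $(E_0[\tau],\alpha_0,\alpha_1)$ of the tests in $\mathcal C$, with $y=c(n^*,\gamma,\gamma)$. It follows that $R_{\mathcal C}(b,\gamma)\le c$ for all $b>c$ and all $\gamma$. Letting $b\downarrow c$ in Theorem 4.1 gives $c/(c-1)\le c$ or $a(c)\le c$, respectively. ∎

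The last case recovers the constant of Ma and Tzamos (2023). A bound for an individual model can be read off the solution $\lambda^*$ of the linear program. Optimizing $b$ in Theorem 3.2 gives a non-randomized threshold test with Lagrangian cost at most
$$\big(\sqrt{N(\gamma)}+\sqrt{\lambda^*\cdot\gamma}\,\big)^2,$$
whereas the optimal cost is $N(\gamma)+\lambda^*\cdot\gamma$.

Fauß and Zoubir also allow the run-length to be measured under a third law $P$. Their pair of likelihood ratios is sufficient for $\{P,P_0,P_1\}$, so Theorem 3.1 removes $\theta_n$ from the stopping rule with the same constants. It applies equally to multiple and composite hypotheses.

The state is still needed to update the likelihood ratio, and the design of the thresholds uses the model. Moreover, Theorem 4.1 concerns the worst case, with no bound on the number of states. The loss in a particular model can be much smaller.

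## 5. Examples and Lower Bounds

All examples are *disclosure models*, defined as follows. Fix $\varepsilon\in(0,1]$ and a finite set of labels $\ell$. Each label has two nonnegative, nonincreasing, eventually constant sequences $(u_n^\ell)_{n\ge1}$ and $(v_n^\ell)_{n\ge1}$ with
$$v_n^\ell\le\varepsilon u_n^\ell,\qquad \sum_\ell u_1^\ell\le1. \tag{5.1}$$
The event $X_1=\dots=X_n=\ell$ has probability $u_n^\ell$ under $\mathcal H_0$ and $v_n^\ell$ under $\mathcal H_1$. The only other possibility is that the sequence switches, possibly at time 1, to a symbol that discloses the true hypothesis, and stays there. While $\ell$ is displayed, $z_n=v_n^\ell/u_n^\ell$.

A label is *transient* if $u_n^\ell$ is eventually zero, and *persistent* otherwise. In every example, the persistent labels satisfy $\sum v_1^\ell=\gamma$. The *reference test* decides for $\mathcal H_0$ at once if it sees a persistent label, and otherwise waits for the disclosure. Its errors are $(0,\gamma)$, so
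$$N(\gamma)\le n^*:=1+\sum_{\ell\text{ transient}}\ \sum_{n\ge1}u_n^\ell. \tag{5.2}$$

Now consider any test with finite run-length and errors at most $b\gamma$. Given the randomizer, let $s_\ell$ be the time at which it stops on the input $\ell,\ell,\dots$. Put $s_\ell=\infty$ if it does not stop while $u_n^\ell>0$, and let $v_\infty^\ell=\lim_n v_n^\ell$. Then
$$E_0[\tau]\ge\mathbb E\sum_\ell\ \sum_{1\le n<s_\ell}u_n^\ell. \tag{5.3}$$
In particular, $s_\ell$ is almost surely finite for persistent labels. Stopping on $\ell$ at time $n$ adds at least $\min\{\varepsilon u_n^\ell,v_n^\ell\}=v_n^\ell$ to $\varepsilon\alpha_0+\alpha_1$. Hence
$$\mathbb E\sum_\ell v^\ell_{s_\ell}\le\beta\gamma,\qquad\text{where }\beta=(1+\varepsilon)b. \tag{5.4}$$

### 5.1. A Hidden Waiting Time

In this example the label announces the time of disclosure, which the likelihood ratio path does not reveal.

Put $c=1-1/a(\beta)$, assume $\gamma\le\varepsilon c$, and let $x=c^{1/m}$ for a large integer $m$. There is one persistent label, with $v_n=\gamma$. The transient labels $\ell=1,\dots,m$ have
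$$v_n^\ell=\frac\gamma c\,(x^{\ell-1}-x^\ell)\,\mathbf 1_{\{n\le\ell\}}.$$
For all labels, $u_n^\ell=v_n^\ell/\varepsilon$. Then $\sum_\ell v_n^\ell=(\gamma/c)\max\{x^{n-1},c\}$, and (5.1) holds.

Until disclosure, the likelihood ratio equals $\varepsilon$ for every label. A test in the class path therefore has one stopping time $s$ common to all labels. By (5.4), $\mathbb E[x^{s-1}]\le\beta c$. Equations (5.3) and (5.2) give
$$E_0[\tau]\ge\frac\gamma{\varepsilon c}\cdot\frac{1-\beta c}{1-x},\qquad n^*=1+\frac\gamma{\varepsilon c}\Big(\frac{1-c}{1-x}-mc\Big).$$
As $m\to\infty$, $m(1-x)\to\log(1/c)$, and the ratio of the right-hand sides tends to
$$\frac{1-\beta c}{1-c+c\log c}=a(\beta).$$
The equality uses $\beta=-a(\beta)\log c$ and $a(\beta)(1-c)=1$. Letting $\gamma\to0$ and then $\varepsilon\to0$ proves the lower bound in (i).

### 5.2. Decoys on Many Scales

The next example contains persistent labels that imitate transient ones at randomly chosen time scales. A rule that sees only $(n,z_n)$ cannot tell them apart.

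Let $\varepsilon=1/r$ for an integer $r\ge2$. For positive integers $M$ and $t_0$, put
$$t_j=t_0r^j,\qquad \delta=\frac1{\varepsilon^2M}.$$
Draw a set $S\subseteq\{1,\dots,M\}$ by choosing $i$ uniformly from $\{1,\dots,M\}$ and including each $j\ge i$ independently with probability $\varepsilon$. Let $\pi(S)$ be the probability of $S$.

A *decoy family* of weight $w$ and scale $L\ge t_M/\varepsilon$ has one label for each $S$, with
$$v_n^S=w\,\pi(S),\qquad u_n^S=v_n^S/\zeta_n^S.$$
Here $\zeta_n^S=t_j/L$, where $j$ is the least element of $S$ with $t_j\ge n$. If there is no such element, $\zeta_n^S=\varepsilon$.

The sequence $\zeta^S$ is nondecreasing and at most $\varepsilon$, so these labels are admissible and persistent. Their total initial mass under $\mathcal H_0$ is at most $wL/t_1$. They contribute exactly $w$ to the left-hand side of (5.4).

**Lemma 5.1.** *For a test in* cur*, let*
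$$J=\{j\in\{1,\dots,M\}:\ t_j/L\notin C_n\text{ for some }n\le t_j\},\qquad p=\mathbb E|J|/M.$$
*The decoy family contributes at least*
$$wL\Big(\frac{(1-\varepsilon)^4}{p+\delta}-1\Big)$$
*to the right-hand side of (5.3).*

The proof is given in Appendix C.

Take one decoy family of weight $\gamma$ and scale $L=t_M/\varepsilon$. For a constant $K$, add transient labels $j=1,\dots,M$ with
$$v_n^j=\frac{K\gamma}M\mathbf 1_{\{n\le t_j\}},\qquad u_n^j=\frac L{t_j}v_n^j.$$
Condition (5.1) holds once $(K+1)\gamma r^M\le1$, and $n^*=1+K\gamma L$.

The test stops on the transient label $j$ exactly when $j\in J$. Thus (5.4) gives $Kp\le\beta-1$, and the transient labels contribute $K\gamma L(1-p)$ to (5.3). Adding the contribution of the decoys and letting $t_0\to\infty$ yields
$$R_{\rm cur}(b,\gamma)\ge1-\frac\beta K+\frac{(1-\varepsilon)^4}{\beta-1+K\delta}.$$
Let $\gamma\to0$, and then let $M$, $K$ and $r$ tend to infinity in this order. The right-hand side tends to $b/(b-1)$. Since $R_{\rm thr}\ge R_{\rm cur}$, this proves the lower bound in (ii).

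### 5.3. Monotone Thresholds

A monotone test that stops at a given level must also stop there at all later times. This can be exploited by transient labels whose likelihood ratio sweeps downwards just before disclosure.

Keep $\varepsilon$, $t_j$ and $\delta$ as above. For small $\gamma$, put
$$M=\Big\lfloor\frac{\log(1/\gamma)}{2\log r}\Big\rfloor,\qquad K=\lfloor\varepsilon^3M\rfloor,\qquad h=\sum_{k=1}^K\frac1k,\qquad L=\frac{Kt_M}\varepsilon.$$
For each $k=1,\dots,K$, take a decoy family of weight $\gamma/(kh)$ and scale $L/k$. Add transient labels $j=1,\dots,M$ with
$$u_n^j=\frac{\gamma L}{Mt_j}\mathbf 1_{\{n<t_j+K\}},\qquad v_n^j=\frac\gamma M\min\{K,(t_j+K-n)^+\}.$$
All likelihood ratios before disclosure are at most $\varepsilon$. The total initial mass under $\mathcal H_0$ is at most $2\gamma Kr^M\le2K\sqrt\gamma$, so (5.1) holds for small $\gamma$. Furthermore,
$$n^*\le1+\gamma L(1+K/t_1).$$

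Consider a test in mon, and let $J_k$ and $p_k$ be the quantities of Lemma 5.1 for the $k$th family. If $j\in J_k$, monotonicity gives $kt_j/L\notin C_n$ for all $n\ge t_j$. The transient label $j$ reaches this level at time $t_j+K-k$. Therefore $s_j\le t_j+K-k$, and $v^j_{s_j}\ge k\gamma/M$. Taking the largest such $k$ shows that
$$v^j_{s_j}\ge\frac\gamma M\,\#\{k:j\in J_k\}.$$
Consequently (5.4) gives $\sum_k p_k\le\beta-1$.

By Lemma 5.1, the Cauchy–Schwarz inequality and $K\delta\le\varepsilon$,
$$E_0[\tau]\ge\frac{\gamma L}h\sum_{k=1}^K\frac1{k^2}\Big(\frac{(1-\varepsilon)^4}{p_k+\delta}-1\Big)\ge\gamma L\Big(\frac{(1-\varepsilon)^4\,h}{\beta-1+\varepsilon}-2\Big).$$
Letting $t_0\to\infty$ shows that the last bracket is a lower bound on $R_{\rm mon}(b,\gamma)$. For fixed $r$, $h=(1+o(1))\log\log(1/\gamma)$ as $\gamma\to0$. Letting $r\to\infty$ proves the lower bound in (iii).

### 5.4. Constant Thresholds

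Let $\varepsilon=1$, so that $\beta=2b$. Assume $12\beta\gamma\le1$ and put $m=\lceil1/\gamma\rceil$. There are three labels.

| Label | $u_n^\ell$ | $v_n^\ell$ | Nonzero for |
|---|---|---|---|
| 1 | $1/3$ | $4\beta\gamma$ | $n=1$ |
| 2 | $1/(12\beta)$ | $\gamma$ | all $n$ |
| 3 | $4\beta\gamma$ | $4\beta\gamma$ | $n\le m$ |

Here $n^*\le2+8\beta$. By (5.4), each of the events $\{s_1=1\}$ and $\{s_3\le m\}$ has probability at most $1/4$.

If neither event occurs, a test in con has $12\beta\gamma\in C$ and $D>m$, so that $s_2>m$. Hence $E_0[\tau]\ge1/(24\beta\gamma)$, which proves the lower bound in (iv). Without a deadline, the same argument gives $s_2=\infty$, and the run-length cannot be finite.

### 5.5. Observable Markov Chains

Disclosure models are singular and not ergodic. Neither feature is responsible for the lower bounds.

**Lemma 5.2.** *Let $\mathcal C$ be one of the five classes. Consider a disclosure model whose reference test has run-length $n^*$ and errors strictly below $\gamma$. Suppose that $N_{\mathcal C}(\gamma'')\ge Q$ in this model, where $Q$ is finite. For all $0<\gamma'<\gamma''$ and $\eta>0$, there is a regular model with*
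$$N(\gamma)\le n^*+\eta,\qquad N_{\mathcal C}(\gamma')\ge Q-\eta.$$

The proof is given in Appendix D.

For $c>1$, build the preceding examples with $(c^2b,\gamma/c)$ in place of $(b,\gamma)$. Apply the lemma with $\gamma'=b\gamma$ and $\gamma''=cb\gamma$. The lower bounds are continuous in $b$, so letting $\eta\to0$, $\gamma\to0$ and $c\downarrow1$ completes the proof of Theorem 4.1.

## Appendix A. Proof of Theorem 3.2

Let $c=\lambda_0/\lambda_1$, and let $q_{n,d}$ and $q_n$ be as in the proof of Theorem 3.1. Suppose that $C_1,\dots,C_{n-1}$ have been chosen. Define finite signed measures on $[0,\infty]$ by
$$\nu_i(I)=E_i[\,bq_n-1;\ \tau\ge n,\ z_n\in I\,],\qquad i=0,1.$$
On $(0,\infty)$ they satisfy $\nu_1(dz)=z\,\nu_0(dz)$.

Among the intervals $I$ with $\infty\in I\subseteq[c,\infty]$, let $I_1$ maximize $\nu_0(I)$. Among the intervals with $0\in I\subseteq[0,c)$, let $I_0$ maximize $\nu_1(I)$. Each family is totally ordered and closed under monotone limits. Both maxima are therefore attained, since a maximizing sequence has a monotone subsequence.

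The test stops and decides for $\mathcal H_d$ if $z_n\in I_d$. Its continuation set $C_n$ is the interval between $I_0$ and $I_1$.

*Run-length.* Let $G=C_n\cap[c,\infty)$. For each $x\ge0$, the set $G\cap[x,\infty)$ is either empty or of the form $I\setminus I_1$, with $I\supseteq I_1$ a competing interval. By maximality, $\nu_0(G\cap[x,\infty))\le0$. Thus $\nu_0(G)\le0$, and Fubini's theorem gives
$$\nu_1(G)=\int_G z\,\nu_0(dz)=\int_0^\infty\nu_0\big(G\cap[x,\infty)\big)\,dx\le0.$$
The same argument, with $1/z$ in place of $z$ and the hypotheses exchanged, applies to $C_n\cap(0,c)$. Hence
$$0\ge\nu_i(C_n)=b\,P_i[\tau>n,\tau^*\le n]-P_i[\tau>n],\qquad i=0,1.$$
This is (3.2), and the tail bound follows.

*Error probabilities.* Maximality also gives $\nu_0(I_1)\ge\nu_0(\{\infty\})=0$ and $\nu_1(I_0)\ge\nu_1(\{0\})=0$. In other words,
$$P_i[\tau=n,\phi=1-i]\le b\,E_i[q_n;\tau=n,\phi=1-i].$$
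Let $Q_n$ be the measure on $\mathcal F_n$ with density $\min\{\lambda_0f_0^n,\lambda_1f_1^n\}$. It equals $\lambda_0P_0$ on $\{z_n\ge c\}$ and $\lambda_1P_1$ on $\{z_n<c\}$, and it is bounded by both measures everywhere. Therefore
$$\lambda\cdot\alpha\le b\sum_n\int_{\{\tau=n\}}q_n\,dQ_n\le b\sum_n\Big(\lambda_0E_0[q_{n,1};\tau=n]+\lambda_1E_1[q_{n,0};\tau=n]\Big)\le b\,\lambda\cdot\alpha^*.\qquad∎$$

## Appendix B. Proof of Theorem 3.3

Take a test with errors at most $\gamma$ and $E_0[\tau^*]=n^*<\infty$. Put $A=1+2\kappa+\kappa\log(K/\kappa)$. By Lemma 3.1, it suffices to find, for each $\lambda>0$, a test in mon with
$$E_0[\tau]+\lambda\cdot\alpha\le An^*+(b-\varepsilon)\,\lambda\cdot\gamma. \tag{B.1}$$

If $\lambda_0>n^*/(\varepsilon\gamma)^2$, use Lemma 3.2 with $\eta=\varepsilon\gamma$. Then $D\le\varepsilon\lambda_0\gamma$, so the cost is at most $(1+2\varepsilon)\lambda\cdot\gamma$, and (B.1) holds. From now on assume $\lambda_0\le n^*/(\varepsilon\gamma)^2$.

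Let $g_n=\min\{\lambda_0,\lambda_1z_n\}$. This is a bounded nonnegative $P_0$-supermartingale. Every test that terminates under $P_0$ satisfies $\lambda\cdot\alpha\ge E_0[g_\tau]$. Equality holds if it decides for $\mathcal H_0$ exactly when $\lambda_1z_\tau<\lambda_0$, and this decision rule is used below. In particular,
$$G:=E_0[g_{\tau^*}]\le\lambda\cdot\gamma.$$

Stopping with probability inversely proportional to the current price is a known device in online algorithms; compare Ma and Tzamos (2023). It is made monotone here by a cap and a running maximum. Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of everything else, and put
$$B_n=\max_{k\le n}\min\{\kappa/U_k,\ K(k+n^*)\},\qquad \tau=\min\{n:g_n\le B_n\}.$$
The continuation set is $(B_n/\lambda_1,\infty]$ while $B_n<\lambda_0$, and is empty afterwards. The test therefore belongs to mon. It terminates because $B_n\to\infty$. Adjoining the randomizers to the filtration preserves the supermartingale property.

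*Cost of the decision.* The probability that $B_n>y$ is at most $\min\{1,\kappa n/y\}$, and $B_n\le K(n+n^*)$. Hence
$$\mathbb E[B_n]\le\kappa n\Big(1+\log\frac{K(n+n^*)}{\kappa n}\Big)\le\kappa n\Big(1+\log\frac K\kappa\Big)+\kappa n^*.$$
On $\{\tau<\tau^*\}$, $g_\tau\le B_{\tau^*}$. On the complement, optional stopping applies. Since $(B_n)$ is independent of $\tau^*$,
$$E_0[g_\tau]\le E_0[B_{\tau^*}]+G\le(A-1)n^*+G. \tag{B.2}$$

*Cost of sampling.* Let $\sigma$ be the first $n\ge\tau^*$ with $g_n\le\min\{\kappa/U_n,K(n+n^*)\}$. Then $\tau\le\sigma<\infty$ almost surely under $P_0$, and
$$E_0[\tau]\le n^*+\sum_nP_0[\tau^*\le n<\sigma].$$
Split each event in the sum according to whether $g_n\le K(n+n^*)$.

Let $D_n=\{\tau^*\le n\le\sigma,\ g_n\le K(n+n^*)\}$. The pair $(\mathbf 1_{D_n},g_n)$ is independent of $U_n$, so
$$E_0[g_n;\sigma=n]=E_0[\min\{g_n,\kappa\};D_n]\ge\kappa P_0[D_n,\ g_n>\kappa]\ge\kappa P_0[D_n,\ \sigma>n].$$
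The first part of the sum is therefore at most $E_0[g_\sigma]/\kappa\le G/\kappa$.

For the second part, optional stopping and Markov's inequality give
$$P_0[\tau^*\le n,\ g_n>K(n+n^*)]\le\frac G{K(n+n^*)}.$$
This probability vanishes when $n+n^*\ge\lambda_0$. The second part is thus at most $(G/K)\log^+(\lambda_0/n^*)\le\varepsilon G$.

Together with (B.2), the total cost is at most
$$An^*+(1+1/\kappa+\varepsilon)G=An^*+(b-\varepsilon)G,$$
which proves (B.1). ∎

## Appendix C. Proof of Lemma 5.1

Suppose that $j\in S$ and $S\cap J\cap[1,j]=\emptyset$. At each time $n\le t_j$, the label $S$ has likelihood ratio $t_k/L$ for some $k\notin J$ with $n\le t_k$. The test therefore continues through time $t_j$. The times $t_{j-1}<n\le t_j$ contribute
$$(t_j-t_{j-1})\,\frac{w\pi(S)L}{t_j}=(1-\varepsilon)\,wL\,\pi(S)$$
to (5.3).

Let $W$ be the number of $j\in S$ with $S\cap J\cap[1,j)=\emptyset$. All but at most one of these $j$ satisfy the condition above. The family thus contributes at least $(1-\varepsilon)wL(\mathbb E[W]-1)$, where the expectation now also averages over $S\sim\pi$, independently of $J$.

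Conditioning on the starting index $i$ and writing $j=i+m$ gives
$$\mathbb E[W]=\frac\varepsilon M\sum_{m=0}^{M-1}\sum_{i=1}^{M-m}\mathbb E\Big[(1-\varepsilon)^{|J\cap[i,i+m)|}\Big].$$
Each element of $J$ lies in at most $m$ of the windows $[i,i+m)$. By Jensen's inequality, the inner sum is at least $(M-m)(1-\varepsilon)^{mpM/(M-m)}$. For $m\le\varepsilon M$, this is at least
$$(1-\varepsilon)Me^{-cm},\qquad c=\frac{\varepsilon p}{(1-\varepsilon)^2},$$
because $-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$. Using $\int_0^Te^{-cx}dx\ge1/(c+1/T)$,
$$\mathbb E[W]\ge\varepsilon(1-\varepsilon)\int_0^{\varepsilon M}e^{-cx}\,dx\ge\frac{\varepsilon(1-\varepsilon)}{c+1/(\varepsilon M)}\ge\frac{(1-\varepsilon)^3}{p+\delta}.$$
The lemma follows. ∎

## Appendix D. Proof of Lemma 5.2

Choose an integer $T$ so large that the reference test always stops by time $T$ and $\gamma'+Q/T<\gamma''$. For $\xi\in(0,1/2)$, define laws
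$$\tilde P_i=(1-\xi)P_i+\xi P_{1-i}$$
on the observation words of length $T$. They have the same finite support.

The states of the new chain are the prefixes of the words in this support, together with a pause state. The chain starts at the empty word and extends it one letter at a time according to $\tilde P_i$. From a complete word it moves to the pause state. From there it stays or returns to the empty word, each with probability $1/2$. Put $\mu=\xi$ on words of length one and $\mu=0$ elsewhere.

This chain is irreducible and aperiodic, with the same possible transitions under both hypotheses. Every likelihood ratio is the product of $\Lambda=\exp(\xi Y_1-\xi^2/2)$ and an independent positive factor, so its distribution is continuous. The model is therefore regular. For $n\le T$, its likelihood ratio is
$$\tilde z_n=\Lambda\,\frac{(1-\xi)z_n+\xi}{1-\xi+\xi z_n}. \tag{D.1}$$

Compare it with the disclosure model in which independent standard Gaussian variables $Y_n$ are supplied by the randomizer. Under either hypothesis, the two laws of the first $T$ observations are within total variation distance $2\xi$. For a test that stops by time $T$, the error probabilities in the two models thus differ by at most $2\xi$, and the run-lengths by at most $2\xi T$. Applied to the reference test, this gives $N(\gamma)\le n^*+\eta$ for small $\xi$.

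Conversely, take a test in $\mathcal C$ for the regular model, with errors at most $\gamma'$ and run-length $\tilde n\le Q$. Truncate it at $T$, deciding for $\mathcal H_1$ if it has not stopped. Its errors are then at most $\gamma'+Q/T$.

Run the truncated test in the disclosure model, using the simulated $Y_n$ and (D.1). Given the randomizer, (D.1) is an increasing function of $z_n$ that does not depend on $n$. Each of the five classes is preserved by such a transformation and by truncation, so the resulting test lies in $\mathcal C$. For small $\xi$, chosen independently of the test, its errors are at most $\gamma''$. Hence $Q\le\tilde n+2\xi T\le\tilde n+\eta$. ∎
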